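\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{myproof}{\noindent\textbf{Proof.\ }}{\hfill$\Box$\medskip}

\def\DE{{\textsf{Drill\_Evac}}}
\def\EE{{\mathbb{E}}}
\def\OPT{{\mathrm{OPT}}}
\def\ALG{{\mathrm{ALG}}}

\begin{document}
\begin{frontmatter}

\title{\DE: Near-Optimal Behavior-Based Evacuation from One Partial Drill\\ when Capacities Exceed a Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Occupants of a building react to an alarm after different delays and accept different routes. A planner has very few drills in which to learn these behaviors. We study evacuation when every person has an unknown behavior distribution of his or her own, people behave independently, and each route must be fixed at the moment the person responds. We show that a single drill, attended by a random $\varepsilon$-fraction of the occupants, suffices to evacuate by the deadline a $(1-\varepsilon)$-fraction of the number that a clairvoyant planner evacuates, in expectation. We assume that behavior has the same distribution in the drill and in the emergency, that only people who have been given a route use capacity, and that capacities are at least a constant $w(\varepsilon)=O(\varepsilon^{-10})$ per position and per type of route preference. This constant does not depend on the size of the building, the deadline or the population. Earlier near-optimal guarantees for integral online routing need capacities that grow logarithmically with the size of the network or the length of the routes. With ordinary arc capacities, one plan is also within $\varepsilon$ times the population of the clairvoyant optimum for every deadline. Both results follow from a replay theorem: any flow computed for a random sample of the population can be scaled up and carried out online with a small expected loss and a constant additive overload on each arc.
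\end{abstract}

\end{frontmatter}

\section{Introduction}

When an alarm sounds, some occupants of a building leave at once. Others finish a task, look for a colleague, or refuse every exit but the closest. An evacuation schedule reserves particular corridors at particular times, so it is of little use if people are not where it expects them to be.

Mazumdar, Pal, Parisi and Subrahmanian~\cite{bbevac} proposed to plan with a \emph{behavior model}. They locate people by their phones and maximize the expected number evacuated by a deadline. They leave two difficulties open. The first is heterogeneity: their model applies to the population as a whole, whereas each person may behave in his or her own way. The second is learning: the model has to be estimated from drills, and a building holds only a few drills a year.

This paper addresses both difficulties. Every person has an arbitrary, unknown distribution over when and where he or she starts to follow instructions, and over a \emph{type} that says which routes he or she accepts. When a person responds, the system must assign a complete route or decline to do so. We compare it with a clairvoyant planner who knows all responses in advance. \emph{We assume that people behave independently, that behavior has the same distribution in the drill and in the emergency, and that capacity is used only by people who are following an assigned route.}

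General results on online resource allocation give a $(1-\varepsilon)$-approximation for this problem when capacities are at least logarithmic in the number of capacity constraints~\cite{gsw,fsw}. For general packing problems that logarithm is necessary, even with known distributions. In an evacuation there is one constraint for every place and time, so the requirement says that corridors must widen as the building or the deadline grows. We prove that this is not needed. Our results are as follows.

\begin{enumerate}
\item[(i)] Suppose that there are $q$ types, that every vertex has capacity at least $q\,w(\varepsilon)$, and that every edge $e$ with travel time $d(e)$ has capacity at least $q\,d(e)\,w(\varepsilon)$, where $w(\varepsilon)=O(\varepsilon^{-10})$. Our polynomial-time algorithm \DE\ invites each person to one drill with probability at most $\varepsilon$. It never exceeds a capacity, and in expectation it evacuates at least $1-\varepsilon$ times the clairvoyant optimum (Theorem~\ref{thm:main} and Corollary~\ref{cor:building}). The theorem holds for arbitrary acyclic single-sink networks and every order of responses.
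\item[(ii)] Suppose that each constraint bounds the flow on a single arc of the time-expanded network, as in classical flows over time, and that each capacity is at least $w(\varepsilon)$. Then one plan evacuates, in expectation and by every time $t$, as many people as the clairvoyant optimum for deadline $t$, up to $\varepsilon$ times the population (Theorem~\ref{thm:all}).
\item[(iii)] The constant $w(\varepsilon)$ must be $\Omega(\varepsilon^{-2})$. In general networks, the capacity of a constraint must also grow with the number of arcs that share it. Both statements hold even with known distributions (Propositions~\ref{prop:sqrt} and~\ref{prop:shared}).
\end{enumerate}

To our knowledge, (i) is new even when the distributions are known. Our constants are very large, so the results determine what is possible in principle and do not provide a system ready for deployment.

The algorithm splits each route into a \emph{feeder} and a \emph{trunk}. Feeders gather people into groups of constant size at meeting points chosen before the emergency. Trunks lead from the meeting points to the exits and can be optimized offline. The difficulty lies in the feeders. The planner has not seen most of the people who will use them, and their congestion must stay constant however long they are. We obtain them by cutting pieces out of a tour around a tree that changes as the trunks fill up.

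\section{Related Work}

With known departure times and obedient evacuees, evacuation is a problem of flows over time~\cite{hoppe}. With a single sink, one flow is optimal for all deadlines~\cite{minieka}. Mishra et al.~\cite{mishra} and Mazumdar et al.~\cite{bbevac} add random deviations from the plan. The latter give an integer program and a heuristic for a behavior model that is supplied as input. Chen et al.~\cite{confluent} show that, with known demands and uniform node capacities, routes that never separate after merging can carry a constant fraction of a splittable flow.

The closest guarantees come from online resource allocation. Ghuge, Singla and Wang~\cite{gsw} obtain a ratio of $1-\varepsilon$ from one sample per request when capacities are polylogarithmic. Faw, Singla and Wang~\cite{fsw} reduce the requirement to $O(\varepsilon^{-2}\log(m/\varepsilon))$ for $m$ resources. They also treat the case in which only a fraction of the requests is sampled, and they give nearly matching lower bounds for general packing. For random arrival order, Kesselheim et al.~\cite{krtv} replace $m$ by the number of resources that a request can use, which here is at least the length of a route. These results allow arbitrary values and have a much better dependence on $\varepsilon$ and $q$ than ours. Our contribution is to remove the dependence on the size of the network.

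Lavastida et al.~\cite{lmrx} study online flow allocation in acyclic single-sink networks. They learn node weights that give a ratio of $1-\varepsilon$. Their flows are fractional, and their number of sample instances is polynomial in the size of the network.

With ordinary arc capacities, the sets of people who can be evacuated together form a matroid. For matroids, one sample gives a ratio of $1/2$~\cite{abdi}. For $k$-fold matroid unions, known distributions give $1-O(\sqrt{\log k/k})$~\cite{alon}. These theorems only select people: making room for a new person may change the routes of earlier ones, including parts that they have already walked. Table~\ref{tab:comparison} summarizes the comparison.

\begin{table}[!t]
\centering
\small
\begin{tabular}{|l|c|c|c|c|}\hline
 & Data needed & Irrevocable integral routes & Ratio & Capacity grows with size \\ \hline
Faw et al.~\cite{fsw} & one sample & $\surd$ & $1-\varepsilon$ & yes \\ \hline
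Lavastida et al.~\cite{lmrx} & polynomially many samples & $\times$ & $1-\varepsilon$ & no \\ \hline
Abdi et al.~\cite{abdi} & one sample & $\times$ & $1/2$ & no \\ \hline
Alon et al.~\cite{alon} & the distributions & $\times$ & $1-\varepsilon$ & no \\ \hline
\DE & one partial sample & $\surd$ & $1-\varepsilon$ & no \\ \hline
\end{tabular}
\caption{Guarantees for single-sink networks with arc capacities and independent requests.}
\label{tab:comparison}
\end{table}

Our proofs use several earlier ideas. Replacing some real inputs by their samples is due to Azar, Kleinberg and Weinberg~\cite{akw}. Forming groups along a tour or a spanning tree is classical in offline routing~\cite{hrk,cks}. Filling capacity in layers resembles the \textsc{Balance} algorithm~\cite{kp}, which is known to be near-optimal on repeated random demand in bipartite graphs~\cite{mpx}. Lemma~\ref{lem:count} combines an argument of Anand, Lee, Li and Saranurak~\cite{alls} on important separators with the sampling method of Clarkson and Shor~\cite{cs}. The main new ingredient is the construction and analysis of the feeders in Section~\ref{sec:solving}.

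\section{Evacuation Framework with Personal Behavior Models}

\subsection{Route Networks}

We describe the building, the deadline and the acceptable routes by one network. For a function $u$ on arcs and a set $R$ of arcs, we write $u(R)=\sum_{a\in R}u(a)$.

\begin{definition}[Route network]
A \emph{route network} consists of a finite acyclic digraph $H=(N,A)$, a sink $z$ that is reachable from every node, and a family $\mathcal{B}$ of nonempty arc sets with capacities $c(B)$. A load vector $\ell:A\to\mathbb{R}_{\ge0}$ is \emph{feasible} if $\ell(B)\le c(B)$ for all $B\in\mathcal{B}$. The \emph{width} of the network is $\min_{B\in\mathcal{B}}c(B)/|B|$.
\end{definition}

A \emph{route} is a directed path that ends at $z$. If every $B$ is a single arc, the width is the smallest capacity.

\begin{example}\label{ex:building}
\em
A building graph~\cite{bbevac} has vertices $v$ with capacities $c(v)$, edges $e$ with capacities $c(e)$ and integer travel times $d(e)\ge1$, and a set of exits. A capacity limits the number of people who are on the vertex or edge at the same time. Let $D$ be the deadline, and suppose that there are $q$ types of people.

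Place $d(e)-1$ interior points on each edge $e$, and call the vertices and interior points \emph{positions}. For every type $k$, position $x$ and time $t\le D$, create an arc $a(k,x,t)$ with two new end nodes. Join its head to the tail of $a(k,x',t+1)$ if $x'$ is equal or adjacent to $x$ and type $k$ accepts this move. Join its head to $z$ if $x$ is an exit that type $k$ accepts. Delete the nodes that cannot reach $z$.

For each vertex or edge and each time $t$, let $B$ consist of the arcs $a(k,x,t)$ for which $x$ is that vertex or is interior to that edge. Give each nonempty $B$ the capacity of the vertex or edge. The width is at least $w$ whenever $c(v)\ge qw$ and $c(e)\ge q\,d(e)\,w$ for all $v$ and $e$.~\hfill$\Box$
\end{example}

\subsection{The Drill-Based Evacuation Problem}

Let $P$ be the set of people. A \emph{profile} $W$ gives each $p\in P$ either a start node $W_p\in N\setminus\{z\}$ or the symbol $\bot$. The symbol means that $p$ never responds, or responds too late for any acceptable route.

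\begin{definition}[Personal behavior model]
A \emph{personal behavior model} is a product distribution $\beta=\prod_{p\in P}\beta_p$ over profiles. The factors $\beta_p$ are arbitrary.
\end{definition}

\begin{example}
\em
In Example~\ref{ex:building}, a person of type $k$ who begins to follow instructions at position $x$ and time $t$ starts at the tail of $a(k,x,t)$. A random $t$ gives a personal version of the delayed behavior model of~\cite{bbevac}. For a personal version of their nearest exit model, take two types. The first accepts all moves. The second accepts only waiting and moving toward the nearest exit. Person $p$ has the first type with an unknown probability $\alpha_p$. Further types can avoid stairs or unfamiliar exits. The delay, position and type of one person may be correlated.~\hfill$\Box$
\end{example}

A \emph{flow} $f$ for a set of people with profile $W$ sends at most one unit from $W_p$ to $z$ for each of these people with $W_p\ne\bot$. It may be fractional. We write $f(a)$ for its load on arc $a$ and $|f|$ for its value. Let $\OPT(W)$ be the largest value of a feasible flow for $P$. This is an upper bound on the number of people that a clairvoyant planner can evacuate.

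\begin{definition}[Drill-based evacuation problem]
Let $X$ (the drill) and $Y$ (the emergency) be independent profiles with the same unknown distribution $\beta$. A \emph{policy} knows the route network and $P$. It invites a subset of $P$ to the drill and sees $X_p$ for each invited $p$. The people with $Y_p\ne\bot$ then respond one at a time, in any order. When $p$ responds, the policy sees $p$ and $Y_p$, and it irrevocably gives $p$ a route from $Y_p$ or no route. The load of the assigned routes must be feasible. The goal is to maximize the expectation of $\ALG$, the number of people who receive a route.
\end{definition}

Thus a person's type becomes known when the person responds, and the person then follows any route that this type accepts. People without a route are assumed to keep out of the way. This differs from the strong schedules of~\cite{bbevac}, which count every occupant against the capacities at all times.

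\section{Limits of the Evacuation Problem}

Some knowledge of behavior is needed for a near-optimal plan. Without a drill, the problem contains adversarial online $b$-matching, whose best ratio tends to $1-1/e$ as the capacity $b$ grows~\cite{kp,msvv}. We now show that a condition on the width is needed as well.

\begin{proposition}\label{prop:sqrt}
For every large even $w$, there are a route network of width $w$ and a known model $\beta$ on which every policy has $\EE[\ALG]\le(1-\Omega(w^{-1/2}))\,\EE[\OPT(Y)]$.
\end{proposition}
\begin{myproof}
A node $s$ has arcs to $x_1$ and $x_2$, and each $x_i$ has an arc of capacity $w$ to $z$. First $w$ people respond at $s$. Then $b_i$ people respond at $x_i$, where $b_1,b_2$ are independent with distribution $\mathrm{Bin}(w,1/2)$. A policy that sends $n_i$ of the first people through $x_i$ routes at most $\sum_i\min(w,n_i+b_i)$ people. By concavity and monotonicity, the expectation of this sum is at most $2w-2\,\EE(w/2-b_1)_+$. The expected optimum is $2w-\EE(w-b_1-b_2)_+$. By the central limit theorem, the difference is $(2-\sqrt2+o(1))\sqrt{w/(8\pi)}$.
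\end{myproof}

The next proposition adapts a construction from~\cite{bik,kw}. It explains why the width divides $c(B)$ by $|B|$.

\begin{proposition}\label{prop:shared}
For every integer $c\ge1$ and every $\eta>0$, there are a route network with $c(B)=c$ and $|B|=c+1$ for all $B$, and a known model $\beta$, on which every policy has $\EE[\ALG]\le\eta\,\EE[\OPT(Y)]$.
\end{proposition}
\begin{myproof}
Take $k^k$ teams of $k$ people, where $k$ is large. Each person responds with probability $1/k$ at a private node with a private arc to $z$, and responses come in a fixed order. Every set of $c+1$ arcs that do not all belong to one team has capacity $c$. A feasible set of more than $c$ people therefore lies in one team. After a policy routes its first person, at most one more member of that team responds in expectation. Hence $\EE[\ALG]\le c+1$. With probability at least $1-1/e$ some whole team responds, and then $\OPT(Y)\ge k$.
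\end{myproof}

Even when the width is large, the usual method of rounding a fractional plan independently for each person fails on long routes.

\begin{example}
\em
Take $L$ pairs of parallel arcs in series, each arc with capacity $w$. There is room for $2w$ people. Suppose that each of $2w$ people chooses one arc of every pair independently at random. As $L\to\infty$, with probability tending to one, every $w+1$ of them share an arc. Only $w$ of the chosen routes can then be kept.~\hfill$\Box$
\end{example}

\section{Estimating Cuts from a Drill}

From now on, $\delta\le1/100$ is the reciprocal of an integer, and
\[
J=\delta^{-2},\qquad K=\delta^{-3},\qquad C=4\delta^{-9},\qquad \sigma=\frac1{J+1}.
\]
For a node set $Z$, let $\partial Z$ be the set of arcs leaving $Z$. For an arc set $R$, let $Z(R)$ be the set of nodes that cannot reach $z$ in $H-R$. Note that $\partial Z(R)\subseteq R$.

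Fix a profile $W$ and let $Q=\{p:W_p\ne\bot\}$. For $S\subseteq P$, let $r_S(R)$ be the number of $p\in S\cap Q$ with $W_p\notin Z(R)$. By the max-flow min-cut theorem, for any arc capacities $u$,
\begin{equation}\label{eq:mincut}
\max\{|f| : f\text{ is a flow for }S,\ f\le u\}=\min_{R\subseteq A}\big(u(R)+r_S(R)\big).
\end{equation}

We show that a random sample estimates $r_P(R)$ for all $R$ at once. The error per arc of $R$ will not depend on the size of $H$. We use one known fact. Let $U\subseteq N\setminus\{z\}$ be nonempty. Call $R$ \emph{important} for $U$ if $U\subseteq Z(R)$ and no $R'\ne R$ satisfies both $|R'|\le|R|$ and $U\subseteq Z(R')\subseteq Z(R)$. \emph{At most $4^k$ arc sets of size at most $k$ are important for $U$.} This is the bound on important cuts in digraphs~\cite{cll},~\cite[Chapter~8]{book}, applied to the reverse of $H$.

The \emph{trace} of $R$ is the set $\{p\in Q:W_p\in Z(R)\}$. The \emph{order} of a trace is the smallest size of an arc set with that trace.

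\begin{lemma}\label{lem:count}
For every $k\ge0$ and $0<\theta<1$,
\[
\sum_{F\text{ a trace of order }k}\theta^{2k}(1-\theta)^{|Q\setminus F|}\le4^k.
\]
\end{lemma}
\begin{myproof}
The only trace of order $0$ is empty, so let $k\ge1$. Let $F$ be a trace of order $k$ and let $U$ be the set of its start nodes. Among the sets of $k$ arcs with trace $F$, choose $R_F$ so that $Z=Z(R_F)$ is minimal under inclusion. We first show:
\begin{equation}\label{eq:unique}
\text{if }U\subseteq Z'\subseteq Z\text{ and }|\partial Z'|\le k,\text{ then }\partial Z'=R_F.
\end{equation}
Every node outside $Z$ has a route that avoids $Z$, so $Z'\subseteq Z(\partial Z')\subseteq Z$. Thus $\partial Z'$ has trace $F$. It follows that $|\partial Z'|=k$ and $Z(\partial Z')=Z$, and hence $\partial Z\subseteq\partial Z'$. Since $\partial Z\subseteq R_F$, the same reasoning applies to $Z'=Z$ and gives $|\partial Z|=k$. Therefore $\partial Z'=\partial Z=R_F$.

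Following~\cite{alls}, we now find at most $2k$ people who certify that $R_F$ is important. By~\eqref{eq:unique} and Menger's theorem, there are $k$ arc-disjoint paths from $U$ to $N\setminus Z$, each ending at its first node outside $Z$. Reverse their arcs to obtain the residual graph. The nodes reachable from $U$ in this graph form a subset $Z'$ of $Z$ with $|\partial Z'|=k$. By~\eqref{eq:unique}, $Z'$ contains the tail of every arc of $R_F$. Choose $F_0\subseteq F$ with $|F_0|\le2k$ whose start nodes include the first nodes of the $k$ paths and, for each of these $k$ tails, a node that reaches it in the residual graph.

Let $F_0\subseteq T\subseteq F$. We claim that $R_F$ is important for the set $U_T$ of start nodes of $T$. Suppose that $|R'|\le k$ and $U_T\subseteq Z(R')\subseteq Z$. Each of the $k$ paths leaves $Z(R')$, and $\partial Z(R')\subseteq R'$. Thus $R'=\partial Z(R')$, all its arcs lie on the paths, and no path re-enters $Z(R')$. So no residual arc leaves $Z(R')$. This set therefore contains all the tails of $R_F$. It contains none of the heads, so $R_F\subseteq R'$ and $R'=R_F$.

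Finally, let $T$ contain each member of $Q$ independently with probability $\theta$. The event $F_0\subseteq T\subseteq F$ has probability at least $\theta^{2k}(1-\theta)^{|Q\setminus F|}$. Different traces have different sets $R_F$, so at most $4^k$ of these events hold at once.
\end{myproof}

\begin{lemma}\label{lem:sample}
Let $S$ contain each person independently with probability $\sigma$. There is a random variable $\xi\ge0$ with $\EE[\xi]\le8/\delta$ such that
\[
|r_S(R)-\sigma r_P(R)|\le\delta\sigma r_P(R)+J|R|+\xi\qquad\text{for all }R\subseteq A.
\]
\end{lemma}
\begin{myproof}
Let $\xi$ be the least nonnegative number for which these inequalities hold. It suffices to consider one smallest $R$ for each trace $F$. Put $k=|R|$ and $n=|Q\setminus F|$. Then $r_S(R)$ has distribution $\mathrm{Bin}(n,\sigma)$, so $\EE\,e^{\lambda(r_S(R)-\sigma n)}\le e^{\sigma n\lambda^2}$ for $|\lambda|\le1$. Taking $\lambda=\pm\delta/2$ gives
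\[
\Pr\big[|r_S(R)-\sigma n|>\delta\sigma n+Jk+s\big]\le2\,e^{-\sigma\delta^2n/4}\,e^{-k/(2\delta)}\,e^{-\delta s/2}.
\]
Let $\theta=\sigma\delta^2/8$. Then $e^{-\sigma\delta^2/4}\le1-\theta$. Since $\theta\ge\delta^4/16$ and $\delta\le1/100$, we also have $4\theta^{-2}e^{-1/(2\delta)}\le1/2$. Summing over all traces with Lemma~\ref{lem:count} gives
\[
\Pr[\xi>s]\le2e^{-\delta s/2}\sum_{k\ge0}2^{-k}=4e^{-\delta s/2}.
\]
Integrating over $s\ge0$ proves the lemma.
\end{myproof}

\section{Solving the Evacuation Problem}\label{sec:solving}

We first present \DE\ and prove that it can replay any flow computed from a sample. We then choose that flow in two ways, for one deadline and for all deadlines.

\subsection{The \DE\ Algorithm}

\paragraph*{The drill}
For each person, make three independent random choices.
\begin{itemize}
\item Put the person in one of the \emph{batches} $P_0,P_1,\dots,P_J$, chosen uniformly.
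\item Make the person a \emph{marker} with probability $\delta$.
\item Give the person a \emph{clock}, which rings at the points of a Poisson process of rate $1$ on $[0,\delta]$. Clocks only order the computation and are unrelated to time in the building.
\end{itemize}
Invite the members of $P_0$, the markers, and the people whose clocks ring. Each person is invited with probability at most $\sigma+2\delta\le3\delta$.

After the drill, choose a flow $f$ for $P_0$ with profile $X$. For now, $f$ is any function of $P_0$ and $(X_p)_{p\in P_0}$.

\paragraph*{Layers}
The trunks are built in $J$ \emph{layers}. Each layer is a copy of $H$ with arc capacities
\begin{equation}\label{eq:kappa}
\kappa(a)=J^2\left\lceil\frac{f(a)+2J}{J^2K}\right\rceil.
\end{equation}
One unit of this capacity stands for a group of $K$ people. A layer holds a multiset of \emph{roots}, initially empty, and an integral flow within $\kappa$ that sends one unit from each root to $z$. A node is \emph{live} in the layer if it can reach $z$ in the residual graph of this flow, and \emph{dead} otherwise. The sink is always live. A live node is added as a root by augmenting along a residual path.

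\begin{lemma}\label{lem:layer}
Let $Z$ be the set of dead nodes of a layer at some moment, and let $h$ be the number of roots at that moment.
\begin{enumerate}
\item[(i)] Dead nodes stay dead, and every live node other than $z$ has an arc to a live node.
\item[(ii)] $\kappa(\partial Z)\le h$, and hence $|\partial Z|\le h/J^2$.
\item[(iii)] The dead set has changed at most $h/J^2$ times.
\end{enumerate}
\end{lemma}
\begin{myproof}
No residual arc leaves $Z$. Thus the arcs of $\partial Z$ are saturated and the arcs entering $Z$ carry no flow. So $\kappa(\partial Z)$ equals the number of roots in $Z$. Since $\kappa\ge J^2$, this gives (ii).

An augmenting path has only live nodes, so it changes no arc with a dead end. Hence dead nodes stay dead. Let $x\ne z$ be live. If flow leaves $x$ on some arc, the head of that arc is live. Otherwise no flow enters $x$, and the first arc of a residual path from $x$ to $z$ is an arc of $H$. This proves (i).

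Suppose that adding a root $x$ changes $Z$ to $Z'$. If $x\notin Z'$, then the old flow also had $\kappa(\partial Z')$ roots in $Z'$. It then saturated $\partial Z'$ and sent nothing into $Z'$, so $Z'$ was already dead, a contradiction. Thus $x\in Z'$ and $\kappa(\partial Z')>\kappa(\partial Z)$. Both numbers are multiples of $J^2$, and the dead set is initially empty. Now (iii) follows from (ii).
\end{myproof}

\paragraph*{Runs and tours}
The algorithm performs one \emph{run} $(i,j)$ for each $1\le i,j\le J$, in lexicographic order. Run $(i,j)$ forms groups from batch $P_i$ and places their roots in layer $j$.

A \emph{slot} is a pair $(p,x)$ of a person and a node. It stands for the possibility that $p$ starts at $x$. Every slot is \emph{open} until it is scanned, and it is never reopened. A slot $(p,x)$ is \emph{marked} if $p$ is a marker and $X_p=x$.

At the start of a run, every live node other than $z$ chooses an arc to a live node. Since $H$ is acyclic, these arcs form a tree directed toward $z$. During the run, \emph{a live node keeps its arc until the head of that arc dies}, and only then chooses another. Dead nodes leave the tree.

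The \emph{tour} is the depth-first closed walk around the current tree. It traverses every tree arc twice, once in each direction. At its first visit to a node $x$, it lists the slots $(p,x)$ with $p\in P_i$ in a fixed order. We regard it as a cyclic sequence of slots and arc traversals.

\paragraph*{Walks and groups}
A \emph{walk} starts at a slot, moves forward along the tour, and scans each open slot that it meets, including the first. It is divided into consecutive \emph{stretches}. A stretch ends when it has scanned $J$ marked slots. The slots that it has scanned then become a \emph{group}.

The nodes and arcs visited by a stretch form a subtree. The root of the group is the node of this subtree closest to $z$. The \emph{feeder} of a slot $(p,x)$ in the group is the tree path from $x$ to the root. The root is added to the layer at once.

The walk stops as soon as it has formed $1/\delta$ groups, or the dead set changes, or it has gone once around the tour. In the last case, the slots of an unfinished stretch belong to no group. The second rule ensures that every root is live when it is added.

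Each walk has an independent uniform \emph{color} in $\{1,\dots,J\}$. A feeder is \emph{cancelled} if a later walk of the same run and the same color traverses one of its arcs. Algorithm~\ref{alg:main} gives the whole procedure.

\begin{algorithm}[!t]
\caption{\DE}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Choose the batches, markers and clocks. Hold the drill. Choose $f$ and define $\kappa$ by~\eqref{eq:kappa}.
\FOR{each run $(i,j)$ in lexicographic order}
\STATE Choose a tree on the live nodes of layer $j$.
\FOR{each ring of the clock of some $p\in P_i$ in $\big(\frac{j-1}{K},\frac jK\big]$, in order}
\IF{$X_p$ is a live node and the slot $(p,X_p)$ is open}
\STATE Draw a color and perform a walk from $(p,X_p)$.
\STATE Cancel the earlier feeders of this run and color that share an arc with the walk.
\STATE Update the tree.
\ENDIF
\ENDFOR
\ENDFOR
\STATE Decompose the flow of each layer into one route from the root of each group, called its \emph{trunk}.
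\FOR{each person $p$ who responds in the emergency}
\IF{$(p,Y_p)$ has an uncancelled feeder and its group has admitted fewer than $K$ people}
\STATE Admit $p$ to the group and assign the feeder followed by the trunk.
\ELSIF{fewer than $\delta^{-8}$ spare routes have been issued}
\STATE Give $p$ any route from $Y_p$ as a \emph{spare route}.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The planning phase uses $X_p$ only for invited people. There are at most $|P|$ walks, and only the first ring of a clock in each run can matter. Given $f$, the running time is therefore polynomial in $|A|$, $|P|$ and $1/\delta$.

\subsection{The Replay Theorem}

For the analysis, define a profile $W$ by $W_p=X_p$ if $p$ is invited and $W_p=Y_p$ otherwise. Conditional on the random choices of the algorithm, $W$ has distribution $\beta$, because $\beta$ is a product distribution. So $W$ is independent of these choices. The plan is unchanged if $X$ is replaced by $W$ throughout. \emph{In this subsection we fix $W$, and all expectations are conditional on it.}

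We say that a person $p$ is \emph{scanned}, or belongs to a group, when this is true of the slot $(p,W_p)$. The feeder of $p$ is the feeder of that slot. During run $(i,j)$, the \emph{pool} is the set of unscanned $p\in P_i$ for which $W_p$ is live in layer $j$. The pool only shrinks during a run.

We reveal the randomness as the plan needs it. The batches, and hence $f$, are revealed first. Whether $p$ is a marker affects the plan only when $p$ is scanned, which happens at most once. A ring affects the plan only when its owner is in the pool. Thus, given the history between walks, the unscanned people are markers independently with probability $\delta$, each member of the pool starts a walk at rate $1$, and the next color is uniform.

Let $g_{ij}$ be the number of groups formed in run $(i,j)$, let $g=\sum_{i,j}g_{ij}$, and let $\omega$ be the total number of walks. At most $\delta g$ walks form $1/\delta$ groups. At most $g/J^2$ walks change a dead set, by Lemma~\ref{lem:layer}(iii). A walk that goes around the whole tour empties the pool, so each run has at most one such walk. Hence
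\begin{equation}\label{eq:walks}
\omega\le2\delta g+J^2.
\end{equation}

We first bound the loads.

\begin{lemma}\label{lem:load}
For each run, color and arc, the uncancelled feeders containing that arc belong to at most two groups at any moment between walks. The assigned routes put load at most $Jf(a)+C$ on every arc $a$.
\end{lemma}
\begin{myproof}
A feeder uses only arcs traversed by its own stretch. The uncancelled feeders of a given run and color that contain $a$ therefore come from the latest walk of that run and color to traverse $a$. That walk traverses $a$ at most twice. This proves the first claim.

There are $J^2$ runs and $J$ colors, and a group admits at most $K$ people. So feeders contribute at most $2J^3K$ to the load of $a$. Trunks contribute at most $JK\kappa(a)\le Jf(a)+2J^2+J^3K$, and spare routes at most $\delta^{-8}$. Since $J^3K=\delta^{-9}$, the sum is at most $Jf(a)+C$.
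\end{myproof}

The next lemma shows that the groups have nearly as many places as the scaled flow $Jf$.

\begin{lemma}\label{lem:groups}
$K\,\EE[g]\ge(1-4\delta)J\,\EE|f|-2KJ^2$.
\end{lemma}
\begin{myproof}
Let $n_{ij}$ be the number of people scanned in run $(i,j)$, and let $L_{ij}$ be the size of the pool at its end. The run scans at most $J(g_{ij}+1)$ markers, and it scans $\delta\,\EE[n_{ij}]$ markers in expectation. So
\begin{equation}\label{eq:scanned}
\EE[n_{ij}]\le K(\EE[g_{ij}]+1).
\end{equation}
The run lasts $1/K$ units of clock time, and walks start at a rate equal to the size of the pool. Its expected number of walks is therefore at least $\EE[L_{ij}]/K$. By~\eqref{eq:walks},
\begin{equation}\label{eq:left}
\sum_{i,j}\EE[L_{ij}]\le2\delta K\,\EE[g]+KJ^2.
\end{equation}

Let $Z$ be the dead set of layer $j$ at the end of run $(i,j)$, and put $R=\partial Z$. A member of $P_i$ who can reach $z$ in $H-R$ starts at a live node, so he or she has been scanned or is in the pool. Thus
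\[
r_{P_i}(R)\le\sum_{j'\le j}n_{ij'}+L_{ij}.
\]
Apply Lemma~\ref{lem:sample} to $P_0$ and $P_i$, with error variables $\xi_0$ and $\xi_i$. It holds for all arc sets, so it applies to the random set $R$. We obtain
\begin{align*}
r_{P_i}(R)&\ge(1-2\delta)\,r_{P_0}(R)-2J|R|-\xi_0-\xi_i\\
&\ge(1-2\delta)|f|-f(R)-2J|R|-\xi_0-\xi_i\\
&\ge(1-2\delta)|f|-K\sum_{i'\le i}g_{i'j}-\xi_0-\xi_i.
\end{align*}
The second line uses $|f|\le f(R)+r_{P_0}(R)$. The third uses $f(a)+2J\le K\kappa(a)$ and Lemma~\ref{lem:layer}(ii).

Put $\Gamma_{ij}=K\sum_{i'\le i,\,j'\le j}\EE[g_{i'j'}]$, which is $0$ if $i=0$ or $j=0$. Put $\Lambda=(1-2\delta)\EE|f|-JK-16/\delta$. If $\Lambda<0$, the bound in the lemma is negative, so assume that $\Lambda\ge0$. Taking expectations in the two bounds on $r_{P_i}(R)$ and using~\eqref{eq:scanned} gives
\[
(\Gamma_{ij}-\Gamma_{i-1,j})+(\Gamma_{ij}-\Gamma_{i,j-1})\ge\Lambda-\EE[L_{ij}].
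\]

To solve this recurrence, start a random lattice path at $(J,J)$. At each step, decrease a uniformly chosen coordinate by one, and stop when a coordinate is $0$. Let $\tau$ be the number of steps. The path visits no point twice, so unfolding the recurrence gives
\[
\Gamma_{JJ}\ge\tfrac12\Lambda\,\EE[\tau]-\tfrac12\sum_{i,j}\EE[L_{ij}].
\]
The difference of the coordinates is a simple random walk. If $\Delta$ is its final value, then $\tau=2J-|\Delta|$ and $\EE[\Delta^2]=\EE[\tau]\le2J$. Hence $\EE[\tau]\ge2J-\sqrt{2J}\ge2J(1-\delta)$. Since $\Gamma_{JJ}=K\,\EE[g]$, inequality~\eqref{eq:left} yields
\[
(1+\delta)K\,\EE[g]\ge(1-\delta)J\Lambda-\tfrac12KJ^2\ge(1-3\delta)J\,\EE|f|-2KJ^2.
\]
The lemma follows.
\end{myproof}

Call the first $K$ people scanned in each group its \emph{members}. If the group has fewer than $K$ people, all of them are members. The central step is to show that few members lose their feeders. A feeder may have arbitrarily many arcs, so we cannot add up the risks over its arcs.

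\begin{lemma}\label{lem:cancel}
The expected number of members whose feeders are cancelled is at most $2K\,\EE[\omega]+6\delta K\,\EE[g]$.
\end{lemma}
\begin{myproof}
Fix a run $(i,j)$ and a moment between its walks. Call a member of a group of this run \emph{intact} if his or her feeder has not yet been cancelled. A member has the color of the walk that formed the group. By Lemma~\ref{lem:load}, each arc lies on the feeders of at most $2K$ intact members of each color.

\emph{The feeders consist of few pieces.} Every arc of a feeder was once a tree arc in this run. By the rule for updating the tree, it is still a tree arc exactly when both its ends are live. A \emph{piece} is a maximal subpath of an intact member's feeder that has at least one arc and consists of current tree arcs. Pieces of different members are counted separately. A piece begins either at the member's start node or at the head of a feeder arc in $\partial Z$, where $Z$ is the current dead set. Let $h_j=\sum_{i'}g_{i'j}$. By Lemma~\ref{lem:layer}(ii), the number of pieces is at most
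\begin{equation}\label{eq:pieces}
Kg_{ij}+2KJ\,|\partial Z|\le Kg_{ij}+2Kh_j/J.
\end{equation}

\emph{With few exceptions, a walk that meets a piece traverses its last arc.} The next walk visits a subtree of the current tree. Let $y$ be the node of this subtree closest to $z$. Every other node of the subtree has its outgoing tree arc in the subtree. Suppose that the walk traverses an arc of a piece but not its last arc. Following the piece from that arc, we stay in the subtree until we reach $y$, and then we take the tree arc out of $y$. At most $2K$ intact members of the walk's color use this one arc. So apart from at most $2K$ members per walk, a feeder is cancelled only when a walk of its color traverses the last arc of one of its pieces.

\emph{A given arc is traversed at a low rate.} Fix one of the two traversals of a tree arc in the tour. Number the people in the pool $1,2,\dots$, going backward along the tour from this traversal. A walk stops no later than its $K$-th marker, because $J/\delta=K$. A walk started by person $k$ therefore reaches the traversal only if persons $1,\dots,k$ include fewer than $K$ markers. Each of these people starts a walk at rate $1$. So walks reach the traversal at rate at most
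\[
\sum_{k\ge1}\Pr[\mathrm{Bin}(k,\delta)<K]\le K/\delta,
\]
where $K/\delta$ is the expected number of trials needed for $K$ successes. Walks of a given color thus traverse a given tree arc at rate at most $2K/(\delta J)=2\delta K$.

The run lasts $1/K$ units of clock time. By~\eqref{eq:pieces}, the expected number of cancellations through last arcs in this run is at most $2\delta\,\EE[Kg_{ij}+2Kh_j/J]$. The sum of this quantity over all runs is $6\delta K\,\EE[g]$. Adding $2K$ for each walk proves the lemma.
\end{myproof}

\begin{theorem}[Replay]\label{thm:replay}
Let $H$ be any acyclic digraph whose sink is reachable from every node, and let $\beta$ be any personal behavior model. Let $f$ be a flow for $P_0$, chosen as any function of $P_0$ and its drill responses. For every order of responses, \DE\ puts load at most $Jf(a)+C$ on each arc $a$, and
\[
\EE[\ALG\mid W]\ge(1-19\delta)\,J\,\EE\big[|f|\ \big|\ W\big]-6\delta^{-7}.
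\]
\end{theorem}
\begin{myproof}
The load bound is Lemma~\ref{lem:load}. Call a member \emph{good} if he or she was not invited and his or her feeder is never cancelled. A good member $p$ has $Y_p=W_p$, so $p$ is admitted unless the group has already admitted $K$ people. A group has at most $K$ good members. Hence $\ALG$ is at least the number of good members, whatever the order of responses.

We start from $Kg$ places and subtract three losses.

\emph{Small groups.} When a stretch begins, consider the marker coins of the people that it will scan, extended by fictitious independent coins if the tour runs out. The number $\nu$ of coins up to the $J$-th marker has mean $K$ and variance at most $J/\delta^2=(\delta K)^2$. So $\EE(K-\nu)_+\le\delta K$, given the history. If the stretch becomes a group, that group contains $\nu$ people. At most $g+J^2$ stretches begin. The expected number of places without a member is therefore at most $\delta K(\EE[g]+J^2)$.

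\emph{Invited members.} No member lies in $P_0$. Each group has $J=\delta K$ markers. Exactly $\omega$ people have a clock that rings while they are in the pool. To count the other rings, generate each clock from two independent Poisson processes. Use the first while its owner is in the pool and the second at all other times. The choice depends only on the past, so this does not change the joint distribution. The groups do not depend on the second processes. Each of these has a point in $[0,\delta]$ with probability at most $\delta$. Altogether, the expected number of invited members is at most $2\delta K\,\EE[g]+\EE[\omega]$.

\emph{Cancelled feeders.} Lemma~\ref{lem:cancel} bounds this loss.

Together with~\eqref{eq:walks}, these estimates show that the expected number of good members is at least
\[
(1-9\delta)K\,\EE[g]-3K\,\EE[\omega]-\delta KJ^2\ge(1-15\delta)K\,\EE[g]-4KJ^2.
\]
The theorem follows from Lemma~\ref{lem:groups} and $KJ^2=\delta^{-7}$.
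\end{myproof}

\subsection{A Near-Optimal Plan for One Deadline}

We now let $f$ be an optimal solution of the linear program
\begin{equation}\label{eq:lp}
\begin{array}{ll}
\textbf{maximize} & |f|\\
\textbf{subject to} & f\text{ is a flow for }P_0\text{ with profile }X,\\
& Jf(B)+C|B|\le c(B)\quad\text{for all }B\in\mathcal{B}.
\end{array}
\end{equation}
This program also decides how each shared capacity is divided among the types.

\begin{theorem}\label{thm:main}
Let $\delta\le1/100$ be the reciprocal of an integer. Consider a route network of width at least $5\delta^{-10}$ and any personal behavior model. With $f$ given by~\eqref{eq:lp}, \DE\ runs in polynomial time and invites each person with probability at most $3\delta$. For every order of responses, its routes are feasible and
\[
\EE[\ALG]\ge(1-28\delta)\,\EE[\OPT(Y)].
\]
\end{theorem}
\begin{myproof}
The zero flow satisfies~\eqref{eq:lp}, so $f$ exists. The routes are feasible by Theorem~\ref{thm:replay}.

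Condition on $W$, and let $f^*$ be a feasible flow of value $\OPT(W)$. Put $u(a)=(1-\delta)\sigma f^*(a)+J$. Since $J^2+C\le5\delta^{-9}$, the width condition gives
\[
Ju(B)+C|B|\le(1-\delta)c(B)+5\delta^{-9}|B|\le c(B).
\]
So every flow for $P_0$ within $u$ satisfies~\eqref{eq:lp}. For every arc set $R$, Lemma~\ref{lem:sample} gives
\[
u(R)+r_{P_0}(R)\ge(1-\delta)\sigma\big(f^*(R)+r_P(R)\big)-\xi_0\ge(1-\delta)\sigma\,\OPT(W)-\xi_0.
\]
By~\eqref{eq:mincut} and $J\sigma\ge1-\delta$, it follows that
\begin{equation}\label{eq:value}
J\,\EE\big[|f|\ \big|\ W\big]\ge(1-2\delta)\OPT(W)-8\delta^{-3}.
\end{equation}
Theorem~\ref{thm:replay} now gives $\EE[\ALG\mid W]\ge(1-21\delta)\OPT(W)-7\delta^{-7}$. If $\OPT(W)\ge\delta^{-8}$, this is at least $(1-28\delta)\OPT(W)$.

Otherwise, fix $\lceil\OPT(W)\rceil\le\delta^{-8}$ people with $W_p\ne\bot$. Those among them who are not invited respond in the emergency. Because of the spare routes, the algorithm routes either everyone who responds or at least $\delta^{-8}$ people. So $\EE[\ALG\mid W]\ge(1-3\delta)\OPT(W)$ in this case.

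Since $W$ and $Y$ have the same distribution, averaging over $W$ completes the proof.
\end{myproof}

For $0<\varepsilon<1$, take $\delta=1/\lceil100/\varepsilon\rceil$ and define $w(\varepsilon)=5\delta^{-10}$. Example~\ref{ex:building} then gives the result for buildings.

\begin{corollary}\label{cor:building}
Consider a building with $q$ types in which $c(v)\ge q\,w(\varepsilon)$ for every vertex and $c(e)\ge q\,d(e)\,w(\varepsilon)$ for every edge. For every deadline $D$ and personal behavior model, \DE\ invites each person with probability at most $\varepsilon$ and achieves $\EE[\ALG]\ge(1-\varepsilon)\EE[\OPT(Y)]$. Its running time is polynomial in $|P|$, $1/\varepsilon$ and the size of the time-expanded network of Example~\ref{ex:building}.
\end{corollary}

People may behave differently in a real emergency than in a drill. The guarantee degrades only linearly with the number who do.

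\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let the emergency profile be $Y'$ instead of $Y$. Assume that $(Y,Y')$ is independent of the drill and of the algorithm's random choices, and that $Y'$ differs from $Y$ for at most $k$ people in expectation. The coordinates of $Y'$ may be dependent. Then $\EE[\ALG]\ge(1-28\delta)\EE[\OPT(Y')]-2k$.
\end{corollary}
\begin{myproof}
Fix the plan. Each group admits the smaller of $K$ and the number of responders who have an uncancelled feeder in it. If $s$ is the total number admitted to groups, then $\ALG$ is the smaller of $s+\delta^{-8}$ and the number of responders. Changing one person's response therefore changes $\ALG$ by at most one. It also changes $\OPT$ by at most one.
\end{myproof}

\subsection{One Plan for All Deadlines}

The time available in an emergency is often unknown. Label each arc into $z$ with its exit time in $\{0,\dots,D\}$. Let $\OPT_t$ be the optimum when only exit times at most $t$ are allowed. Let $\ALG_t$ be the number of assigned routes with exit time at most $t$.

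\begin{theorem}\label{thm:all}
Let $\delta\le1/100$ be the reciprocal of an integer. Suppose that every $B\in\mathcal{B}$ is a single arc with capacity at least $5\delta^{-10}$. There is a polynomial-time policy that invites each person with probability at most $3\delta$ and, for every personal behavior model and every order of responses, satisfies
\[
\EE[\ALG_t]\ge\EE[\OPT_t(Y)]-22\delta|P|\qquad\text{for all }0\le t\le D.
\]
\end{theorem}
\begin{myproof}
If $|P|\le5\delta^{-10}$, no capacity can be exceeded, and we give everyone a route with the earliest possible exit time. Assume that $|P|>5\delta^{-10}$.

The constraints of~\eqref{eq:lp} are now arc capacities. Open the arcs into $z$ in order of exit time, and augment to a maximum flow after each opening. An augmenting path never lowers the flow on an arc into $z$. So the final flow $f$ maximizes, for every $t$, the amount $\varphi_t$ that exits by time $t$; this is the lexicographic construction of~\cite{minieka}.

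Fix $t$. Delete the arcs with exit time above $t$ and the nodes that no longer reach $z$, and treat people at those nodes as $\bot$. Inequality~\eqref{eq:value} for this smaller network gives
\[
J\,\EE[\varphi_t]\ge(1-2\delta)\EE[\OPT_t(Y)]-8\delta^{-3}.
\]

Return to the full network. Put $z_0=z$, and add nodes $z_1,\dots,z_D$ with unconstrained arcs $e_s=(z_{s+1},z_s)$ for $0\le s<D$. Redirect each arc with exit time $s$ to $z_s$. Routes and flows extend uniquely to the new network, and a route uses $e_s$ exactly when its exit time exceeds $s$. Run \DE\ on this network with the flow $f$. The policy does not depend on $t$, and its routes are feasible by Theorem~\ref{thm:replay}.

The load bound for $e_t$ gives $\ALG_t\ge\ALG-J(|f|-\varphi_t)-C$. This inequality is trivial for $t=D$. Also $J\,\EE|f|\le J\sigma|P|\le|P|$. Hence, by Theorem~\ref{thm:replay},
\[
\EE[\ALG_t]\ge J\,\EE[\varphi_t]-19\delta|P|-6\delta^{-7}-C\ge\EE[\OPT_t(Y)]-21\delta|P|-5\delta^{-9}.
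\]
Finally, $5\delta^{-9}\le\delta|P|$.
\end{myproof}

\section{Conclusions}

When people behave independently and capacities exceed a constant per position and type, near-optimal evacuation does not require estimating anyone's behavior model. One drill with a small random part of the population is enough, and the constant does not grow with the building or the deadline. The replay theorem allows the flow for the sample to be chosen freely. This is what lets the same algorithm handle shared capacities, several kinds of route preference and, with ordinary arc capacities, all deadlines at once.

Several questions remain. The width needed for a ratio of $1-\varepsilon$ lies between $\Omega(\varepsilon^{-2})$ and $O(\varepsilon^{-10})$, and our constants are far above the capacities of real corridors. The error in Theorem~\ref{thm:all} is additive in the population, and we do not know whether it can be made relative to $\OPT_t$ at constant width. Our model also leaves out congestion caused by people who move without an assigned route or abandon one midway.

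\end{document}
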